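# PRIVATE-RESPONSE COORDINATION: A SHORT PROOF OF THE ALL-PRICE ERROR FLOOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two allocation problems with different optima can share an approximate response at every price. Anonymous (2026) proved this for coupled quadratics and showed that their minimax regret equals the permitted response error. We give a simpler proof of the full theorem. Recentering at the response splits each priced objective into a linear term, which the response minimizes, and a square, whose value at the response is the error budget. No quadratic-growth bound or perturbation estimate is needed. The same split applies to translates of any differentiable convex objective. We also shorten the proof of the companion query–state–ambiguity theorem, keeping all its constants.

## 1 INTRODUCTION

A planner posts a price and each producer reports a nearly optimal output. Suppose the producers' preferred outputs shift slightly while their reports stay the same. Can some price expose the old reports as too inaccurate?

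For quadratic costs without local constraints, the answer is immediate. The best response moves by the same shift at every price, so the old report always has the same error. Constraints make the best response nonlinear in the price. Anonymous (2026), called the *source paper* below, handles them by treating the shift as a linear perturbation and absorbing it with strong convexity. We ask *whether the unconstrained reasoning already suffices*. It does, because the constraints contribute only a linear term that the old report minimizes exactly.

**1. The all-price floor.** One identity shows that a common response is admissible in both worlds. This gives the source paper's main result, its Theorem 4.1, including the local error caps and the exact minimax value (Section 4.1).

**2. The role of curvature.** The identity needs neither a quadratic objective nor strong convexity. An example shows that the perturbation argument has no such extension (Section 4.2).

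**3. The comparison law.** Ordinary bisection and one union bound prove the source paper's other information limit, its Theorem 4.2 (Section 4.3).

## 2 RELATED WORK

**Indistinguishable instances.** Both theorems, their hard instances, and their common oracles are due to the source paper, whose proofs are the only earlier ones we know. We keep its final step of averaging over a hidden sign, an instance of the classical two-point and distributional methods (Le Cam, 1973; Yao, 1977). Paing & Jacot (2026) use a related pair of linearly perturbed objectives to bound the cost of optimizing with inexact gradients.

**Shifts and inexact oracles.** Writing a convex function as its tangent plus a nonnegative remainder is standard (Bregman, 1967; Chen & Teboulle, 1993). Devolder et al. (2014) observe that first-order information taken at a shifted point gives an inexact oracle with error quadratic in the shift. Our contribution is to use the tangent decomposition for the constrained response, where it removes the intermediate estimates.

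**Quantization.** Bounding quantization error by a union bound over small balls is a known technique (Graf & Luschgy, 2000; Aydin, 2025, Appendix B). We use it in place of the source paper's separate Voronoi and covering arguments. No proof below relies on a cited result.

## 3 RESPONSES AND REGRET

Party $m\in\{1,\dots,M\}$ has an objective $f_m$, a set $\mathcal X_m$ in a Euclidean space, and a public linear map $A_m$. Write
$$\mathcal X=\prod_m\mathcal X_m,\qquad F(x)=\sum_m f_m(x_m),\qquad Ax=\sum_m A_mx_m .$$
A point $x\in\mathcal X$ is *feasible* if $Ax=b$. Its regret $\mathrm{Reg}(x)$ is $F(x)$ minus the least feasible value of $F$.

**Conditional error.** At price $\lambda$, party $m$ faces $\phi_m(x)=f_m(x)+\langle\lambda,A_mx\rangle$. The *conditional error* of a response $y\in\mathcal X_m$ is $\phi_m(y)-\inf_{\mathcal X_m}\phi_m$.

**Protocols.** A response-only protocol selects its prices, its stopping time, and a feasible output $\widehat x$. Each choice is a measurable function of public data, earlier responses, and a random tape independent of the instance. Queries and memory are unlimited except in Section 4.3.

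## 4 INFORMATION LIMITS BY DIRECT ARGUMENTS

### 4.1 One identity for every price

In the following two-world experiment, everything except the sign $\sigma$ may be public.

**Theorem 4.1** (All-price indistinguishability; Anonymous, 2026)**.** *Take a nonempty closed convex set $\mathcal X=\prod_m\mathcal X_m$, a block-diagonal matrix $B=\mathrm{diag}(B_1,\dots,B_M)\succ0$, and vectors $c$ and $v\ne0$ with $Ac=b$, $Av=0$, and $c\pm v\in\mathcal X$. For $\sigma\in\{-1,+1\}$, put*
$$F_\sigma(x)=\tfrac12\|x-c-\sigma v\|_B^2,\qquad \delta_m=\tfrac12\|v_m\|_{B_m}^2,\qquad \delta=\sum_m\delta_m .$$
*At every price and for both signs, the response*
$$R_0(\lambda)=\arg\min_{x\in\mathcal X}\Big\{\tfrac12\|x-c\|_B^2+\langle\lambda,Ax-b\rangle\Big\} \tag{1}$$
*has conditional error at most $\delta_m$ for each party $m$. Against this oracle, every adaptive, possibly randomized response-only protocol has*
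$$\max_\sigma\ \mathbb E\,\mathrm{Reg}_\sigma(\widehat x)\ge\delta. \tag{2}$$
*The output $c$ attains equality, so the two-world minimax regret is exactly $\delta$.*

The response (1) is well defined, since it minimizes a positive definite quadratic over a nonempty closed convex set.

*Proof.* Fix $\lambda$, $m$, and $\sigma$. Let $y$ be block $m$ of $R_0(\lambda)$, and let $g=B_m(y-c_m)+A_m^\top\lambda$ be that block of the gradient of the objective in (1). As a function of $x$, the party's priced objective in world $\sigma$ is
$$\boxed{\ \phi_{m,\sigma}(x)=\langle g,x\rangle+\tfrac12\|x-y-\sigma v_m\|_{B_m}^2+\text{constant},\ } \tag{3}$$
because both sides have gradient $B_m(x-c_m-\sigma v_m)+A_m^\top\lambda$. The point $y$ minimizes the first term over $\mathcal X_m$, since otherwise a short step toward a better point would decrease the objective in (1). The second term is nonnegative and equals $\delta_m$ at $y$. So the conditional error of $y$ is at most $\delta_m$.

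A run against $R_0$ is therefore a valid run in both worlds. The point $c+\sigma v$ is feasible with $F_\sigma=0$, so $\mathrm{Reg}_\sigma=F_\sigma$ and
$$\mathrm{Reg}_+(\widehat x)+\mathrm{Reg}_-(\widehat x)=\|\widehat x-c\|_B^2+2\delta\ge2\delta .$$
Taking expectations gives (2). The midpoint $c$ of $c\pm v$ is feasible and has regret $\delta$ in both worlds. □

**What is removed.** The source proof (its Appendix H.1) derives a quadratic-growth inequality from first-order optimality. It then writes each world as a linear perturbation of the central objective, combines the two relations, and completes a square to bound the resulting cross term. In (3), first-order optimality is used directly. There is no cross term to control, and the cap $\delta_m$ is read off by setting $x=y$.

### 4.2 Admissibility without strong convexity

For a quadratic, translating the argument and adding a linear term are the same operation up to a constant. Accordingly, (3) can be recovered from the source calculation by retaining all its slack terms. The two arguments nevertheless use different properties of the objective. For differentiable $f$, write
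$$D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle .$$

**Proposition 4.2** (A common response for all translates)**.** *Let $f$ be convex and differentiable on a Euclidean space, and let $y$ minimize $f(x)+\langle a,x\rangle$ over a convex set $K$. For every vector $w$, the point $y$ minimizes $f(x-w)+\langle a,x\rangle$ over $K$ to within $D_f(y-w,y)$. If $\nabla f$ is $L$-Lipschitz, this error is at most $L\|w\|^2/2$.*

The proof is (3) with $D_f$ in place of the square (Appendix A).

**Why perturbations need growth.** Take $f=\log\cosh$ and $K=\mathbb R$. The response exists exactly when $|a|<1$. At all such prices, its error for the translate by $w$ is at most $w^2/2$. Now add $\varepsilon x$ to $f$ instead, with any $\varepsilon>0$. The priced objective is unbounded below once $a>1-\varepsilon$, so no uniform error cap exists. Thus an argument that absorbs a linear perturbation needs a growth condition, while recentering does not.

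### 4.3 One union bound for queries, state, and ambiguity

The source paper's comparison family minimizes $\beta x_1+x_2^2/2$ over $x_1,x_2\in[0,1]$ with $x_1+x_2=1$. The coefficient $\beta\in[0,1]$ is hidden. The feasible point $(1-\widehat\beta,\widehat\beta)$ has value $\beta-\beta^2/2+(\widehat\beta-\beta)^2/2$, so its regret is $(\widehat\beta-\beta)^2/2$.

Fix a public $\tau\in[0,1/2]$. At a query $p\in[0,1]$, the second party returns $p$, which carries no information. The first returns a bit $a$, chosen by a nonanticipatory selector subject only to
$$a=1\ \Rightarrow\ \beta\le p+\tau,\qquad a=0\ \Rightarrow\ \beta\ge p-\tau. \tag{4}$$
A *strict $(Q,S)$ protocol* makes at most $Q$ queries and keeps one of at most $2^S$ states between rounds. Its output depends only on the final state and the random tape. The round index is public. Let $\mathfrak D$ and $\mathfrak R$ be the deterministic and randomized minimax regrets, with the worst case taken over coefficients and selectors.

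**Theorem 4.3** (Comparison law; Anonymous, 2026, Theorem 4.2)**.** *For integers $Q,S\ge0$, put $n=\min\{Q,S\}$ and $r=(\tfrac12-\tau)2^{-n}$. Then*
$$\mathfrak D=\tfrac12(\tau+r)^2,\qquad \max\left\{\frac1{24\cdot4^n},\ \frac{\tau^2}2+\frac{(1-2\tau)^2}{24\cdot4^n}\right\}\le\mathfrak R\le\mathfrak D. \tag{5}$$
*Consequently $\mathfrak R=\Theta(4^{-n}+\tau^2)$ with universal constants, and $\mathfrak R\to\tau^2/2$ as $n\to\infty$.*

For the upper bound, bisect $[\tau,1-\tau]$ as though every answer were exact. For the lower bounds, note that $2^n$ possible outputs come within distance $t$ of at most a fraction $t/r$ of that interval. This estimate gives both the worst-case and the mean-square constant. Appendix B contains the full proof.

## 5 DISCUSSION AND CONCLUSION

The all-price floor reduces to its unconstrained case. After recentering, the price and the local constraints appear only through the response and a linear term that it already minimizes. The original proof was short, so the saving in length is modest. The gain is that its growth and perturbation estimates disappear, and the admissibility step no longer depends on strong convexity.

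Proposition 4.2 concerns admissibility only. We do not claim that the regret floor equals the error cap for nonquadratic objectives. The source paper's position certificate and experiments are separate contributions and are not revisited here.

## REFERENCES

Anonymous. Private-response coordination: Information limits and feasible decisions. Manuscript under review for ICLR 2027, 2026.

Ata Deniz Aydin. Asymptotics of the quantization problem on metric measure spaces. *arXiv:2503.18779*, 2025.

Lev M. Bregman. The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming. *USSR Computational Mathematics and Mathematical Physics*, 7(3):200–217, 1967.

Gong Chen and Marc Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM Journal on Optimization*, 3(3):538–543, 1993.

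Olivier Devolder, François Glineur, and Yurii Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Mathematical Programming*, 146(1–2):37–75, 2014.

Siegfried Graf and Harald Luschgy. *Foundations of Quantization for Probability Distributions*. Lecture Notes in Mathematics 1730. Springer, 2000.

Lucien Le Cam. Convergence of estimates under dimensionality restrictions. *The Annals of Statistics*, 1(1):38–53, 1973.

Arthur Paing and Arthur Jacot. Convex optimization is free when accuracy is expensive. *arXiv:2609.35418*, 2026.

Andrew Chi-Chih Yao. Probabilistic computations: Toward a unified measure of complexity. In *18th Annual Symposium on Foundations of Computer Science*, pp. 222–227. IEEE, 1977.

## APPENDIX GUIDE

Section 4.1 contains the entire proof of the main theorem and uses neither appendix. Appendix A proves Proposition 4.2, and Appendix B proves Theorem 4.3.

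## A TRANSLATES OF A CONVEX OBJECTIVE

*Proof of Proposition 4.2.* Put $g=\nabla f(y)+a$. By the definition of $D_f$,
$$f(x-w)+\langle a,x\rangle=\langle g,x\rangle+D_f(x-w,y)+\text{constant}.$$
First-order optimality says that $y$ minimizes the first term over $K$. The second is nonnegative by convexity and equals $D_f(y-w,y)$ at $x=y$. This proves the first claim. If $\nabla f$ is $L$-Lipschitz, then
$$D_f(y-w,y)=\int_0^1\langle\nabla f(y)-\nabla f(y-tw),w\rangle\,dt\le\tfrac L2\|w\|^2. \qquad\square$$

## B COMPARISON BOUNDS

*Proof of Theorem 4.3.*

**Ordinary bisection.** Start with $[\ell,u]=[\tau,1-\tau]$. Query the midpoint $p$, then set $u=p$ after a one and $\ell=p$ after a zero. The inclusion $\beta\in[\ell-\tau,u+\tau]$ holds initially, and (4) preserves it. After $n$ rounds, $[\ell,u]$ has half-length $r$, so its midpoint is within $\tau+r$ of $\beta$. Only the $n$ answer bits need to be stored. Hence $\mathfrak R\le\mathfrak D\le(\tau+r)^2/2$.

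**A hidden center.** Draw $C$ uniformly from $[\tau,1-\tau]$, independently of the tape, and answer each query with $\mathbf 1\{p>C\}$. These answers satisfy (4) for both $\beta=C-\tau$ and $\beta=C+\tau$. With $Z=|\widehat\beta-C|$, the regrets for these two coefficients have
$$\text{maximum }\ \tfrac12(\tau+Z)^2\qquad\text{and}\qquad\text{average }\ \tfrac12(\tau^2+Z^2). \tag{6}$$

**The union bound.** Suppose $\tau<1/2$. For a fixed tape, the output is determined by at most $Q$ answer bits, and also by the final state. It therefore takes at most $2^n$ values. The event $Z\le t$ requires $C$ to lie within $t$ of one of them, so
$$\Pr(Z\le t)\le\frac{2^n\cdot2t}{1-2\tau}=\frac tr .$$
Averaging over the tape preserves this bound. It follows that
$$\sup Z\ge r,\qquad \mathbb EZ^2=\int_0^\infty2t\Pr(Z>t)\,dt\ge\int_0^r2t\Big(1-\frac tr\Big)dt=\frac{r^2}3 .$$
If $\tau=1/2$, then $r=0$, and both $\sup Z\ge r$ and $\mathbb EZ^2\ge r^2/3$ are trivial.

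For a deterministic protocol, the maximum in (6) gives $\mathfrak D\ge(\tau+r)^2/2$. For a randomized protocol, worst-case expected regret is at least the expectation of the average in (6). Thus
$$\mathfrak R\ge\frac{\tau^2}2+\frac{r^2}6=\frac{\tau^2}2+\frac{(1-2\tau)^2}{24\cdot4^n}.$$
Answers admissible at $\tau=0$ are admissible at every $\tau$, so also $\mathfrak R\ge1/(24\cdot4^n)$. This proves (5).

**Order and limit.** The lower bounds give $4^{-n}\le24\,\mathfrak R$ and $\tau^2\le2\,\mathfrak R$. The upper bound gives $\mathfrak R\le\tau^2+r^2\le\tau^2+4^{-n}$. Finally, $\tau^2/2\le\mathfrak R\le(\tau+r)^2/2$, and $r\to0$ as $n\to\infty$. □
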